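# Barycenters of three empirical measures in the plane are as hard as linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein posterior (WASP) combines draws from subset posteriors by solving a linear program for their barycenter. With two subsets, this program is a network flow. We show that with three subsets and a two-dimensional parameter it is, in the worst case, as hard as general linear programming with bounded variables.

Any system $Ax=b$, $0\le x\le 1$, of size $s$ with integer entries bounded by $U$ is converted in nearly linear time into three uniform measures on $O(s\log(sU))$ points of the plane. If the system is solvable, its solutions correspond affinely and one-to-one to the barycenters, whether the support is free or restricted to the pooled draws. The difficulty persists at low accuracy: logarithmically many barycenters, each computed within a small absolute constant in Wasserstein distance, determine the least residual of the system to high precision.

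Finally, assuming Gap-ETH and allowing the dimension to grow, approximating the optimal value within a factor $1+\epsilon$ for $\Theta(1/\epsilon)$ measures with at most $N$ atoms takes time $N^{\Omega(1/\epsilon)}$. A known refinement of the WASP program attains this exponent up to a constant factor.

## 1 Introduction

Divide-and-conquer Bayesian computation samples the posteriors of $K$ data subsets in parallel and then merges the draws. It is useful only if merging is cheap. Srivastava, Cevher, Tran-Dinh and Dunson [19] merge by computing a Wasserstein barycenter supported on the pooled draws, which is a sparse linear program (LP). They report that large instances become problematic and suggest developing better solvers.

There is reason to hope for such a solver. The LP consists of $K$ optimal transport problems with a shared marginal. A single transport problem with polynomially bounded data can be solved in time almost linear in the number of its variables [8]. The WASP program also has uniform weights and squared Euclidean costs, often in low dimension. This article asks whether that structure makes it easier than a general LP, and shows that in the worst case it does not.

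Earlier results fall into three groups. The first gives algorithms. Smoothing methods approximate the objective on a fixed support [10; 15], and exact barycenters can be computed in polynomial time in fixed dimension [2]. Restricting the support to the pooled atoms loses at most a factor of two [5]. Enlarging it to averages of a few atoms gives a factor $1+\epsilon$, in time polynomial in $(KN)^{1/\epsilon}$ and the dimension [20].

The second group gives obstructions. Lin et al. [16] show that the constraint matrix is not totally unimodular for three or more measures. This does not say how hard the LP is, and it makes no use of the costs. Finding a *sparsest* barycenter of three planar measures is NP-hard [6], but that result concerns the added sparsity requirement. Altschuler and Boix-Adserà [3] prove NP-hardness at inverse polynomial accuracy when both the dimension and $K$ grow.

The third group shows that certain special LPs are as hard as all LPs. Examples are two-commodity flow [12; 14], three-way transportation [11], and the relaxation of three-dimensional matching [18]. These are the closest precedents for our main theorem. In those problems one is free to choose a network or a set of allowed entries. In ours, only the positions of the points can be chosen.

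We make three contributions.

1. Three uniform measures in the plane can encode any bounded linear system, with only a logarithmic increase in size. This holds for the WASP program and for the unrestricted barycenter.
2. The encoding can be made visible at a fixed scale. Approximating the barycenter *as a measure*, or just its covariance, within a small absolute constant is as hard as computing the least residual of a bounded linear system to high precision.
3. Under Gap-ETH, when the dimension is unrestricted, the exponent $1/\epsilon$ in [20] is optimal up to a constant factor.

The main new idea is to place two of the measures on nearly perpendicular segments, where their atoms act as the columns and rows of a grid. Each atom of the third measure selects two or three cells of that grid. Rows cross columns for free, so a linear system can be laid out in the plane without long wires or crossing gadgets.

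## 2 Preliminaries

We first define the two barycenter problems. We then recall their multimarginal form and fix a standard form for LPs.

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, and $W_2$ is the Wasserstein distance of order two. For a measure $\nu$ on $\mathbb R^2$, $\operatorname{Cov}(\nu)$ is the covariance of its two coordinates. The letter $C$ and the notation $O(\cdot)$ hide absolute constants unless stated otherwise. Running times $T(N)$ are nondecreasing and at least $N$. Accuracies $\epsilon$ lie in $(0,1)$.

### 2.2 Wasserstein barycenter and WASP

Let $\mu_k$ be the uniform measure on a finite set $X_k\subset\mathbb R^D$, for $k=1,\dots,K$. Define

$$F(\nu)=\frac1K\sum_{k=1}^K W_2^2(\nu,\mu_k).$$

A *barycenter* minimizes $F$ over all probability measures with finite second moment [1]. A *WASP* minimizes $F$ over probability measures supported on $X_1\cup\dots\cup X_K$. The latter problem is the LP (17)–(19) of [19]. Both minima are attained.

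A *planar triple of size $N$* consists of three $N$-point sets in the disc of radius $14$ about the origin of $\mathbb R^2$. We require the coordinates to be rational with a common denominator at most $N^{10}$, so that each has $O(\log N)$ bits.

### 2.3 Barycenters as multimarginal transport

For $z=(z_1,\dots,z_K)$ with average $\bar z$, put

$$V(z)=\frac1K\sum_k\|z_k-\bar z\|^2=\frac{K-1}{K^2}\sum_k\|z_k\|^2-\frac2{K^2}\sum_{k<l}\langle z_k,z_l\rangle. \tag{1}$$

A *coupling* is a random tuple $Z$ with $Z_k\sim\mu_k$. Gluing optimal plans from $\nu$ to the $\mu_k$ gives $Y\sim\nu$ and a coupling $Z$ such that

$$F(\nu)=\mathbb E\,V(Z)+\mathbb E\|Y-\bar Z\|^2. \tag{2}$$

Conversely, for any coupling, the law of $\bar Z$ has objective at most $\mathbb EV(Z)$. Hence $\min F=\min_Z\mathbb EV(Z)$; see [1; 4].

Two cases are easy. If $K=2$, the WASP program is a minimum cost flow from $X_1$ through the pooled atoms to $X_2$. If $D=1$, the cost of sending a tuple to its best support point is

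$$K^{-1}\sum_kz_k^2-\max_y(2y\bar z-y^2).$$

The maximum is convex in $\bar z$, so the sorted coupling is optimal. The first remaining case is $K=3$, $D=2$.

### 2.4 Box systems

A *box system* is

$$P=\{x\in[0,1]^n:Ax=b\},$$

where $A$ and $b$ have integer entries of absolute value at most $U\ge2$. Its *size* $s$ is the total number of rows, columns and nonzero entries of $A$. Its *least residual* is

$$\rho=\min_{x\in[0,1]^n}\|Ax-b\|_1.$$

The constraints of a rational LP with known bounds on its variables take this form after rescaling and adding slack variables. The objective can be treated as one more constraint, by bisection on its value.

## 3 Contributions and main results

This section states the encoding theorem and then gives its consequences for computation. All proofs are in the supplementary materials that follow the references.

### 3.1 Every box system is a barycenter problem

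**Theorem 3.1** *From a box system $P$ one can compute, in time $s\operatorname{polylog}(sU)$, a planar triple of size $N=O(s\log(sU))$, pooled atoms $y_1,\dots,y_n$, and numbers $\tau,c_0$ with the following properties.*

*(a) $F(\nu)\ge\tau$ for all $\nu$. Equality is attained if and only if $P\neq\emptyset$.*

*(b) If $P\ne\emptyset$, the barycenters and the WASPs are the same measures. They are the image of an affine injection $x\mapsto\nu_x$ defined on $P$, and $x_j=N\nu_x(\{y_j\})$.*

*(c) From any finitely supported $\nu$ with $F(\nu)\le\tau+\epsilon$, one can compute in nearly linear time a point $\hat x\in[0,1]^n$ with $\|A\hat x-b\|_\infty\le CUN^{11}\epsilon$.*

*(d) There is an absolute constant $\gamma>0$ such that, for all $x\in P$,*

$$|\operatorname{Cov}(\nu_x)-c_0-\gamma x_1|\le C/N.$$

*The size $N$ can also be made to exceed any prescribed constant.*

Intuitively, the weights of the barycenter solve the system, and one chosen coordinate of the solution also controls the overall shape of the measure. Part (b) shows that sets of barycenters have no special polyhedral structure.

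**Corollary 3.1** *Every nonempty rational polytope is affinely isomorphic to the set of barycenters, and to the set of WASPs, of some planar triple.*

Part (c) turns a barycenter solver into a general LP solver.

**Corollary 3.2** *Suppose that an algorithm returns a finitely supported measure within $\epsilon$ of the optimal objective, for either problem of Section 2.2, on every planar triple in time $T(N)\operatorname{polylog}(1/\epsilon)$. Then, for every nonempty box system, a point $x\in[0,1]^n$ with $\|Ax-b\|_\infty\le\epsilon$ can be found in time*

$$T\big(O(s\log(sU))\big)\operatorname{polylog}(sU/\epsilon).$$

The WASP program for a planar triple has $\Theta(N^2)$ variables. Solving it in almost linear time, as is possible for $K=2$, would therefore solve all box systems in time $s^{2+o(1)}$, up to factors polylogarithmic in $U/\epsilon$. To our knowledge no such algorithm is known; compare [9].

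### 3.2 Constant accuracy is enough

Posterior summaries are rarely needed to many digits, so one might expect to escape Corollary 3.2 by asking for a rough approximation of the measure. The next theorem shows that this also solves general LPs.

**Theorem 3.2** *There is an absolute constant $c>0$ with the following property. Suppose that, on every planar triple, an algorithm returns in time $T(N)$ either a number within $c$ of $\operatorname{Cov}(\nu)$ or a finitely supported measure within $W_2$-distance $c$ of $\nu$. Here $\nu$ may be any barycenter or any WASP.*

*Then the least residual of every box system can be computed within $\epsilon$ by $O(L)$ calls to the algorithm, where $L=\log(sU/\epsilon)$. The total time is $T(O(sL))\operatorname{poly}(L)$.*

In particular, a nearly linear time approximation of planar barycenters at this fixed accuracy would compute least residuals to high precision in nearly linear time.

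### 3.3 Enlarging the support has the optimal exponent

The objective value is easier to approximate than the measure. Let $Z$ be an optimal coupling, and let $Y$ be the average of $t$ of its entries, chosen uniformly with replacement. Then $\mathbb E\|Y-\bar Z\|^2=\mathbb EV(Z)/t$. Allowing averages of $t$ pooled atoms as support points therefore gives an objective of at most $(1+1/t)\min F$.

The case $t=1$ is the WASP program [5; 19], and the general scheme is due to Wang and Xie [20]. With at most $N$ atoms per measure, it achieves a factor $1+\epsilon$ in time $(KN)^{O(1/\epsilon)}\operatorname{poly}(D)$.

Our lower bound uses the following hypothesis.

(H) There are constants $\Delta\in\mathbb N$ and $\delta,c_1>0$ such that no algorithm running in time $O(2^{c_1|E|})$ estimates, within $\delta|E|$, the maximum cut of every graph with edge set $E$ and degrees at most $\Delta$.

Hypothesis (H) follows from the gap exponential time hypothesis, Gap-ETH [13], through the standard linear-size, gap-preserving reductions of [17].

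**Theorem 3.3** *Assume (H). There is a constant $c_2>0$ such that, for every sufficiently small fixed $\epsilon>0$, no algorithm estimates $\min F$ within a factor $1+\epsilon$ in time $N^{c_2/\epsilon}\operatorname{poly}(D)$. This holds for $K=\Theta(1/\epsilon)$ uniform measures with at most $N$ atoms each, with bounded integer coordinates, when $D$ is part of the input.*

## 4 Examples

Two explicit families show what the encoding means for common numerical strategies.

### 4.1 Repeated halving

Solvers are usually stopped when the objective gap is small. Encoding a chain of halvings shows that even an exponentially small gap need not certify an accurate measure, although all coordinates have only $O(\log N)$ bits.

**Proposition 4.1** *There is an absolute constant $c>0$ such that, for every large $m$, some planar triple of size $67m$ has the following property. It has a unique barycenter $\nu^*$, which is also the unique WASP, and a measure $\nu$ on the pooled atoms satisfies*

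$$F(\nu)\le F(\nu^*)+C2^{-m},\qquad W_2(\nu,\nu^*)\ge c.$$

### 4.2 Boolean circuits

One might hope that merging parallelizes as well as sampling does. Encoding a circuit gives an obstruction.

**Proposition 4.2** *Estimating the covariance of the barycenter of a planar triple within $\gamma/4$ is P-hard under logarithmic-space reductions. This holds even when the barycenter is unique and is also the unique WASP.*

Unless $\mathrm P=\mathrm{NC}$, this task cannot be done in polylogarithmic time with polynomially many processors.

## 5 Discussion

The combining step changes character between two and three subsets, and between one and two dimensions. From that point on, sparsity, uniform weights and Euclidean costs do not give a worst-case advantage over general linear programming.

These are worst-case results, and the constants in Section 3.2 are small. The constructed point sets do not resemble independent draws from smooth densities. When an input has a sufficiently regular density, barycenters are Hölder stable [7]. Our results indicate that guarantees for fast combination of posteriors need to use statistical regularity of this kind. The complexity of the WASP program on random draws is not settled here.

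Our reduction depends on the bit length of $A$ and $b$. It is therefore consistent with the strongly polynomial algorithm for the WASP program in [5], and it does not yield such an algorithm for general LPs.

# Supplementary materials

Sections A–C give the construction behind Theorem 3.1. Sections D–F prove the results of the main text.

## A From box systems to ternary systems

A *literal* is a variable $x\in[0,1]$ or its complement $1-x$. A *ternary system* is a list of equations $\ell_1+\ell_2+\ell_3=1$ in literals, in which every variable occurs at least twice. The following binary expansion argument is standard; compare [11; 14; 18].

**Lemma A.1** *A box system can be extended to a ternary system with $m=O(s\log(sU))$ equations, $m\ge n$, whose solutions project bijectively onto $P$. The added variables are affine functions of $x$. If a point of the unit cube satisfies every ternary equation within $\delta$, then $\|Ax-b\|_\infty\le CnUm\delta$.*

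*Proof.* The equation $o+o+(1-o)=1$ forces a new variable $o$ to vanish. The literal $x_0=1-o$ then represents the constant one.

Let $d=\lceil\log_2((n+1)U)\rceil$ and $x_{j,0}=x_j$. The equations

$$x_{j,r}+x_{j,r}+(1-x_{j,r-1})=1,\qquad 0\le j\le n,\quad 1\le r\le d,$$

force $x_{j,r}=2^{-r}x_j$.

Rearrange each row of $Ax=bx_0$ so that both sides have nonnegative coefficients, and divide by $2^d$. After expanding the coefficients in binary, each side is a sum of terms $x_{j,r}$. Starting from $o$, form its partial sums with equations $w+x_{j,r}+(1-w')=1$. These sums lie in $[0,1]$ because $(n+1)U\le2^d$. Equate the two totals $w,w'$ by $w+(1-w')+o=1$. Finally, add $w+(1-w)+o=1$ for every variable $w$.

This gives $O(sd)$ equations and the stated bijection. If every equation holds within $\delta$, then $o\le\delta$. By induction, each $x_{j,r}$ is within $\delta$ of its intended value. The two sides of each row, divided by $2^d$, therefore differ by at most $Cm\delta$. ∎

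Repeating equations increases $m$ without changing the solutions.

## B From ternary systems to tiles

Fix a ternary system with $m$ equations, and let $R=22m$. A *cell* $(i,j)\in\{1,\dots,R\}^2$ has column $i$ and row $j$. We construct $R$ disjoint sets of cells, called *tiles*. A *filling* is a nonnegative array $\pi$, supported on the tiles, with sum one on every column, every row and every tile.

Each tile uses two rows, with exactly one cell in the upper row. The mass in that cell is the *value* of the tile.

**Gadgets.** A gadget owns two or three consecutive columns, numbered locally from $0$, and the same number of tiles. The type $(0|2)$ denotes a tile with its lower cell in column $0$ and its upper cell in column $2$, and similarly for other types. The type $(01|2)$ has two lower cells.

| Gadget | Tile types | Relation among the values |
|---|---|---|
| SUM | $(0\vert2),\ (1\vert2),\ (01\vert2)$ | $v_1+v_2+v_3=1$ |
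| COPY | $(0\vert1),\ (1\vert2),\ (0\vert2)$ | $v_1=v_2=1-v_3$ |
| RELAY | $(0\vert1),\ (0\vert1)$ | $v_1+v_2=1$ |

Values in $[0,1]$ extend to masses with unit column and tile sums exactly when they satisfy the listed relation. The extension is unique and affine.

- In SUM, column $2$ gives the relation. Columns $0$ and $1$ force the lower masses of the third tile to be $v_1$ and $v_2$.
- In COPY, the three columns give $v_1+v_3=1$, $v_1=v_2$ and $v_2+v_3=1$.
- In RELAY, both columns give $v_1+v_2=1$.

**Wires.** A wire is a pair of rows, used as the lower and upper rows of exactly two tiles from different gadgets. Given unit tile sums, its row sums equal one exactly when the two values add to one.

**Variables and equations.** Use one SUM for each equation. For each variable $x$, use a ring of COPY gadgets, one for each occurrence of $x$.

In a COPY, call the $(1|2)$ tile *spare*, and call the other two *in* and *out*, in either order. The in-value is always one minus the out-value. Wire each out-tile to the next in-tile of the ring. All out-values are then equal, and their common value in $[0,1]$ is otherwise unconstrained by the ring. It represents $x$.

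According to the order chosen, the spare value is $x$ or $1-x$. Wire the spare tile to the corresponding tile of the SUM, choosing the order that gives the SUM tile the value of the required literal.

**Amplifier.** Insert $2m$ further COPY gadgets into the ring of $x_1$. Wire each new spare tile to the first tile of a new RELAY. Call the second tile of that RELAY *long*. Its value equals the spare value.

Choose the orders so that $m$ long tiles have value $1-x_1$ and the other $m$ have value $x_1$. Place the relays of the first kind in the first $2m$ columns and those of the second kind in the last $2m$ columns. For $w=0,\dots,m-1$, wire the $w$-th long tile on the left to the $w$-th on the right, using rows $w+1$ and $w+1+m$. These wires impose no new constraint.

Every other wire is *short* and receives two consecutive rows beyond row $2m$. The remaining gadgets occupy the middle columns in any order.

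There are $3m+9m+6m+4m=R$ tiles and as many columns. Every tile lies in exactly one wire, so there are also $R$ rows. No two tiles share both a gadget and a wire, so the tiles are disjoint. Together they contain $2R+m=45m$ cells.

**Lemma B.1** *Fillings correspond affinely and bijectively to solutions of the ternary system. Each variable equals the mass in a designated cell.*

*If a nonnegative array on the tiles has all column, row and tile sums within $\delta$ of one, then its designated masses, truncated to $[0,1]$, satisfy every equation within $Cm\delta$.*

*Proof.* Designate the upper cell of one out-tile in each ring. The first statement was verified during the construction.

For the second, each gadget or wire relation follows from a bounded number of sum constraints, and so holds within $C\delta$. A ring has at most $5m$ gadgets, so the errors along it add to at most $Cm\delta$. Truncation changes a value by at most $\delta$. ∎

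## C From tiles to points

We first show that every tile is the set of minimizers of one fixed function plus a suitable linear function.

**Lemma C.1** *There are numbers $\alpha_i,\beta_j,a_t,a'_t,g_t\in(4m)^{-1}\mathbb Z$, indexed by columns, rows and tiles, such that*

$$f_t(i,j)=\alpha_i+\beta_j-ij-a_ti-a'_tj-g_t$$

*is nonnegative on the grid and vanishes exactly on the tile $t$. They satisfy*

$$0\le\alpha_i,\beta_j\le4R^4,\qquad |a_t|,|a'_t|\le4R^3,\qquad |g_t|\le16R^4.$$

*Proof.* The gadgets divide the columns into blocks. Divide the rows into blocks as well: rows $1,\dots,2m$ form the long block, and each short wire is a block.

If column $i$ has position $p\in\{0,1,2\}$ in its block, set $\alpha_i^0=p(p-1)/4$. If row $j$ has position $q\in\{0,\dots,2m-1\}$ in the long block, set $\beta_j^0=q^2/(2m)$. On short wires, set $\beta_j^0=0$.

*Local step.* Let $t$ lie in the column block $I$ and the row block $J$. Write $p=i-\min I$ and $q=j-\min J$, and consider

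$$f_t^0(i,j)=\alpha_i^0+\beta_j^0-pq-ap-a'q-g.$$

For a tile in a short wire, use the following coefficients. The last two columns list the values of $f_t^0$ at $p=0,1,2$. For a RELAY, ignore $p=2$.

| Type | $(a,a',g)$ | $q=0$ | $q=1$ |
|---|---|---|---|
| $(0\vert1)$ | $(-\frac34,-\frac14,0)$ | $0,\frac34,2$ | $\frac14,0,\frac14$ |
| $(0\vert2)$ | $(-\frac14,-1,0)$ | $0,\frac14,1$ | $1,\frac14,0$ |
| $(01\vert2)$ | $(0,-\frac32,0)$ | $0,0,\frac12$ | $\frac32,\frac12,0$ |
| $(1\vert2)$ | $(\frac14,-\frac74,-\frac14)$ | $\frac14,0,\frac14$ | $2,\frac34,0$ |

For a long tile in wire $w$, take $(a,a',g)=(-w-m/2,\ w/m,\ -w^2/(2m))$. Here $p\in\{0,1\}$ on $I$, so on $I\times J$,

$$f_t^0=\frac{(q-w-mp)^2}{2m}.$$

In all cases, $f_t^0$ is nonnegative on $I\times J$ and vanishes there exactly on $t$. On the whole grid, $f_t^0\ge-2R^2$, because $\alpha^0,\beta^0\ge0$, $g\le0$, $|p|,|q|\le R$ and $|a|+|a'|\le R$.

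*Global step.* Let $\phi(i)=\sum_h(i-h)_+$, where $h$ runs over the half-integers separating consecutive column blocks. On $I$, the function $\phi$ agrees with an affine function $\phi_I$. At every column outside $I$, $\phi-\phi_I\ge1/2$. Define $\chi$ and $\chi_J$ in the same way for rows, and set

$$f_t(i,j)=f_t^0(i,j)+6R^2\{\phi(i)-\phi_I(i)+\chi(j)-\chi_J(j)\}.$$

This equals $f_t^0$ on $I\times J$ and is at least $R^2$ elsewhere. Since $ij-pq$ is affine in $(i,j)$, it has the stated form with

$$\alpha=\alpha^0+6R^2\phi,\qquad \beta=\beta^0+6R^2\chi.$$

There are at most $R/2$ blocks of either kind. This gives the bounds on $\alpha$ and $\beta$, and also $|a_t|,|a_t'|\le3R^3+2R$. Evaluating $f_t=0$ at a cell of $t$ bounds $g_t$. ∎

**The points.** Let $\eta=R^{-4}$ and define

$$\theta^1_i=\frac iR(1,0),\qquad \theta^2_j=\frac jR(\eta,1),\qquad \theta^3_t=\frac\eta R\,(a_t,\ a'_t-\eta a_t).$$

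The pair $(a_t,a_t')$ determines $t$ by Lemma C.1, so the points $\theta_t^3$ are distinct. Direct calculation gives

$$\langle\theta^1_i,\theta^2_j\rangle+\langle\theta^1_i,\theta^3_t\rangle+\langle\theta^2_j,\theta^3_t\rangle=R^{-6}(ij+a_ti+a'_tj). \tag{3}$$

For a cell $(i,j)$ of the tile $t$, let $y_{ij}=(\theta^1_i+\theta^2_j+\theta^3_t)/3$. Let $S$ be the set of these points. Since $\|\theta_t^3\|\le6R^{-2}$ and $R\ge22$,

$$\|3y_{ij}-(i,j)/R\|\le7R^{-2}<1/(3R). \tag{4}$$

Thus $S$ has $45m$ points, at mutual distances at least $1/(9R)$. All points defined so far have norm at most $3/2$.

It remains to put $S$ among the pooled atoms. Let $B_k$ be the set of the $R$ points $\theta^k$, let $e=(6,0)$, and set

$$X_k=\big(B_k\cup(S-e)\big)+d_k,\qquad(d_1,d_2,d_3)=(0,-e,e). \tag{5}$$

Each $X_k$ has $N=67m$ points. All have norm at most $14$, and their coordinates have the common denominator $12mR^9\le N^{10}$. So (5) is a planar triple. Moreover, $S\subset X_3$ and $S-e\subset X_1$.

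Call a triple in $X_1\times X_2\times X_3$ *tight* if, before the translations $d_k$, it has one of two forms:

- $(\theta^1_i,\theta^2_j,\theta^3_t)$ with $(i,j)\in t$;
- $(y-e,y-e,y-e)$ with $y\in S$.

Since $\sum_kd_k=0$, the averages of these triples are $y_{ij}$ and $y-e$, respectively.

**Lemma C.2** *There are functions $\psi_k:X_k\to[-C,C]$ such that $\sigma(z)=V(z)-\sum_k\psi_k(z_k)$ is zero on tight triples and at least $R^{-7}$ on all other triples.*

*Proof.* Because $\sum_kd_k=0$, the translations change $V(z)$ by

$$\frac13\sum_k\big(2\langle z_k,d_k\rangle+\|d_k\|^2\big).$$

This can be absorbed into the $\psi_k$, so we work with the untranslated sets.

Set $\psi_k=0$ on $S-e$. On $B_k$, set $\psi_k(\theta)=\frac29\{\|\theta\|^2-R^{-6}\omega(\theta)\}$, where

$$\omega(\theta_i^1)=\alpha_i,\qquad \omega(\theta_j^2)=\beta_j,\qquad \omega(\theta_t^3)=-g_t.$$

There are three cases.

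1. On $B_1\times B_2\times B_3$, equations (1) and (3) give $\sigma=\frac29R^{-6}f_t(i,j)$. This is zero if $(i,j)\in t$. Otherwise it is at least $\frac29R^{-6}/(4m)\ge R^{-7}$.
2. If all three points lie in $S-e$, then $\sigma=V=\frac19\sum_{k<l}\|z_k-z_l\|^2$. This is zero if they coincide. Otherwise it is at least $\frac29(9R)^{-2}\ge R^{-7}$.
3. In any other triple, two pairs are at distance at least $3$, so $V\ge2$. At most two of the $\psi_k$ are nonzero, and each is at most $\frac29(\frac94+1)$. Hence $\sigma\ge5/9$. ∎

## D Proof of Theorem 3.1 and its corollaries

Apply Sections A–C to the box system. The points are produced by $O(m)$ arithmetic operations on numbers with $O(\log m)$ bits. Repeating ternary equations increases $N$ as required.

Let $\tau=\sum_k\int\psi_k\,d\mu_k$. By (2), every $\nu$ admits $Y\sim\nu$ and a coupling $Z$ with

$$F(\nu)=\tau+\mathbb E\sigma(Z)+\mathbb E\|Y-\bar Z\|^2. \tag{6}$$

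**Parts (a) and (b).** Equation (6) gives $F\ge\tau$. If $F(\nu)=\tau$, then almost surely $Z$ is tight and $Y=\bar Z$.

Each atom in a copy of $S$ belongs to exactly one tight triple, and that triple must have probability $1/N$. Write $\pi_{ij}/N$ for the probability of the tight triple of the cell $(i,j)$. The remaining marginal constraints say exactly that $\pi$ is a filling. Thus $\nu$ equals

$$\nu^\pi=\frac1N\Big(\sum_{i,j}\pi_{ij}\delta_{y_{ij}}+\sum_{y\in S}\delta_{y-e}\Big). \tag{7}$$

Conversely, a filling defines a coupling on tight triples, so $F(\nu^\pi)=\tau$. This measure is supported on $X_3\cup X_1$, and so it is both a barycenter and a WASP.

Lemmas A.1 and B.1 identify the fillings affinely with $P$. Take $y_j$ to be the point of $S$ belonging to the designated cell of $x_j$. This proves (a) and (b).

**Part (c).** Suppose that $F(\nu)\le\tau+\epsilon$. Let $\mathcal G$ be the event that $Z$ is tight and $\|Y-\bar Z\|<1/(18R)$. By (6), Lemma C.2 and Markov's inequality,

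$$\Pr(\mathcal G^c)\le(R^7+324R^2)\epsilon\le2R^7\epsilon.$$

Let $\hat\pi_{ij}$ be $N$ times the $\nu$-mass of the open ball of radius $1/(18R)$ about $y_{ij}$. These balls are disjoint. By (4), the only ball that can contain a point $y$ is found by rounding $3Ry$ to the grid.

On $\mathcal G$, the point $Y$ lies in a ball of column $i$ exactly when $Z_1=\theta_i^1$. The latter event has probability $1/N$. Hence every column sum of $\hat\pi$ is within $2NR^7\epsilon$ of one. The same argument applies to rows and tiles. Lemmas B.1 and A.1 now give

$$\|A\hat x-b\|_\infty\le CnUm^2NR^7\epsilon\le CUN^{11}\epsilon.$$

**Part (d).** Let $\pi$ be any nonnegative array on the tiles with unit tile sums. Suppose that its left long tiles have value $1-\xi$ and its right long tiles have value $\xi$.

On a tile in a short wire, the product $ij$ varies by at most $3R$. A long tile with lower cell $(i,j)$ and value $v$ contributes

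$$(1-v)ij+v(i+1)(j+m)=ij+v(im+j+m)$$

to $\sum\pi_{ij}\,ij$. The two tiles of a long wire use the same rows and lie $R-2m=20m$ columns apart. Summing over the $m$ long wires gives

$$\sum_{i,j}\pi_{ij}\,ij=c'+20m^3\xi+O(R^2),$$

where $c'$ is computed from the tiles alone. By (4) and (7),

$$\int y^{(1)}y^{(2)}\,d\nu^\pi(y)=c''+\gamma\xi+O(1/N),\qquad\gamma=\frac{20}{9\cdot22^2\cdot67}, \tag{8}$$

where $c''$ does not depend on $\pi$. For $\nu_x$ we have $\xi=x_1$. Its mean is the average of the means of the $\mu_k$, which does not depend on $x$. This proves (d). ∎

*Proof of Corollary 3.1.* After translating, rescaling and adding rescaled slack variables, a rational polytope is a box system. Apply part (b). ∎

*Proof of Corollary 3.2.* If $P\neq\emptyset$, both problems have optimal value $\tau$. Run the algorithm with accuracy $\epsilon/(CUN^{11})$ and apply part (c). ∎

## E Proofs of Theorem 3.2 and the examples

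*Proof of Theorem 3.2.* If $\nu$ is supported in the disc of radius $14$ and $W_2(\nu,\nu')\le1$, then

$$|\operatorname{Cov}(\nu)-\operatorname{Cov}(\nu')|\le CW_2(\nu,\nu').$$

Choose $c$ so small that either kind of output gives the covariance within $\gamma/16$. Take $N$ so large that the error in Theorem 3.1(d) is at most $\gamma/16$. If $P$ is nonempty and $x_1$ is constant on $P$, one call then determines $x_1$ within $1/8$.

By LP duality,

$$\rho=\max_{\|u\|_\infty\le1}\Big\{b^Tu-\sum_j(A^Tu)_j^+\Big\}.$$

Consider the primal–dual system

$$x\in[0,1]^n,\quad\|u\|_\infty\le1,\quad r\ge\pm(Ax-b),\quad z\ge0,\quad z\ge A^Tu,\quad\mathbf 1^Tr=b^Tu-\mathbf 1^Tz.$$

Every solution has $\mathbf 1^Tr=\rho$, by weak duality. By strong duality there is a solution, and it can be chosen with $r$, $z$ and all slack variables in $[0,2sU]$.

Suppose that $\rho$ is known to lie in $[l,l+w]$. Initially this holds with $l=0$ and $w=sU$. Add a variable $\xi\in[0,1]$, listed first, and the equation $\mathbf 1^Tr=l+w\xi$. After rescaling and clearing denominators, we obtain a nonempty box system of size $O(s)$ on which $\xi$ is constant.

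One call places $\xi$ in an interval of length at most $1/4$, and hence in one of $[0,\frac12]$, $[\frac14,\frac34]$ or $[\frac12,1]$. This halves $w$. After $O(L)$ calls we have $w\le\epsilon$. Throughout, the integer entries are bounded by a polynomial in $sU/\epsilon$, so every triple has size $O(sL)$. ∎

*Proof of Proposition 4.1.* Use the variables $x_1,\dots,x_{m-1}$ and the equations

$$x_{r+1}+x_{r+1}+(1-x_r)=1\quad(1\le r\le m-2),\qquad x_{m-1}+x_{m-1}+(1-x_{m-1})=1.$$

List the first equation twice. This is a ternary system with $m$ equations, and its only solution is zero. Sections B–D give a triple with a unique barycenter $\nu^*$, which is also the unique WASP.

Now fill the rings and relays according to $x_r=2^{1-r}$. Fill every SUM accordingly, except the last, which receives the values $(0,0,1)$. The resulting array $\pi$ has unit column and tile sums. Only three wires have incorrect row sums, each off by $2^{2-m}$.

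The associated law on tight triples thus has the correct first and third marginals. Its second marginal is within $C2^{-m}$ of $\mu_2$ in total variation. Since distances and the $\psi_k$ are bounded, $F(\nu^\pi)\le\tau+C2^{-m}$.

By (8), the integrals of $y^{(1)}y^{(2)}$ under $\nu^\pi$ and $\nu^*$ differ by $\gamma+O(1/m)$. This function is Lipschitz on the disc, so $W_2(\nu^\pi,\nu^*)\ge c$ for large $m$. ∎

*Proof of Proposition 4.2.* Evaluating a Boolean circuit of AND and NOT gates on a given input is P-complete. Fix the inputs by equations, and encode a NOT gate by $x+z=1$. Encode $z=x\wedge y$ by

$$x-z=s_1,\qquad y-z=s_2,\qquad 1+z-x-y=s_3,$$

with all variables in $[0,1]$. By induction over the gates, this box system has exactly one solution. Let $x_1$ be the output of the circuit.

By Theorem 3.1(b), the barycenter is unique and is the unique WASP. By part (d), with $N$ large, an estimate of its covariance within $\gamma/4$ distinguishes $x_1=0$ from $x_1=1$.

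The coordinates and the threshold $c_0$ are obtained by counting and by arithmetic on $O(\log N)$-bit numbers. The reduction therefore uses logarithmic space. ∎

## F Proof of Theorem 3.3

The proof combines the standard grouping of variables used in exponential-time lower bounds with a one-time pad. The pad hides an optimal cut, so that every marginal can be uniform.

Let $K=2\lfloor\delta/(4\Delta^3\epsilon)\rfloor$. For small $\epsilon$,

$$\delta/(4\Delta^3)\le\epsilon K\le\delta/(2\Delta^3). \tag{9}$$

Given a graph as in (H), divide $E$ into $K/2$ groups $E_k$, each with at most $\lceil2|E|/K\rceil$ edges. Let $V_k$ be the set of endpoints of edges in $E_k$.

**The measures.** Introduce one coordinate for each edge. For each pair $k<l$ and each vertex $v\in V_k\cap V_l$, introduce a left and a right *consistency coordinate*. The number $Q$ of consistency coordinates satisfies

$$Q\le2\sum_v\binom{\deg v}2\le2(\Delta-1)|E|.$$

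Each group $k$ gives a left and a right measure.

- For $\alpha\in\{\pm1\}^{V_k}$, the left atom has entry $\alpha_u\alpha_v$ at each edge $uv\in E_k$. It has entry $\Delta\alpha_v$ at each left consistency coordinate involving $k$ and $v$.
- For $\beta\in\{\pm1\}^{V_k}$, the right atom has entry $-\beta_u\beta_v$ at each edge $uv\in E_k$. It has entry $\Delta\beta_v$ at each right consistency coordinate involving $k$ and $v$.

All other entries are zero. Up to fixed factors, these maps are group homomorphisms, so uniform signs give the uniform measure on the set of atoms. Each measure has at most $N=4^{\lceil2|E|/K\rceil}$ atoms, and $D=|E|+Q$.

**The optimal value.** Each coordinate is used by exactly two measures. Every tuple $z$ of atoms therefore has

$$\sum_k\|z_k\|^2=H:=2(|E|+\Delta^2Q)\le4\Delta^3|E|.$$

Let $G(z)=\sum_{k<l}\langle z_k,z_l\rangle$, summed over all $K$ measures. Suppose that the left signs of some vertex disagree between groups. Making them equal gains at least $2\Delta^2$ on consistency coordinates and loses at most $2\Delta$ on edge coordinates. The same holds on the right.

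Hence $G$ is maximized by globally defined signs $\alpha,\beta$. For such signs,

$$G=\Delta^2Q-\sum_{uv\in E}\alpha_u\beta_u\alpha_v\beta_v=\Delta^2Q+2\operatorname{cut}(\alpha\beta)-|E|.$$

Let $\zeta$ be the sign vector of a maximum cut, whose size is $M$. Draw $\alpha$ uniformly and set $\beta=\alpha\zeta$. Then $\beta$ is also uniform, so this is a coupling of the $K$ measures. It attains the maximum of $G$ almost surely. By (1),

$$\min F=\frac HK-\frac{H+2\Delta^2Q-2|E|+4M}{K^2}.$$

**Conclusion.** We have $\min F\le H/K$. An estimate of $\min F$ within a factor $1+\epsilon$ therefore determines $M$ with error at most

$$\epsilon KH/4\le\delta|E|/2,$$

by (9). Also by (9), $N\le4\cdot2^{16\Delta^3\epsilon|E|/\delta}$.

Set $c_2=c_1\delta/(32\Delta^3)$, and fix a sufficiently small $\epsilon\le c_2$. Building the measures and running an algorithm with time $N^{c_2/\epsilon}\operatorname{poly}(D)$ would take time $2^{c_1|E|/2}\operatorname{poly}(|E|)$, with constants depending on $\epsilon$. This contradicts (H). ∎
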